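# Hiding Cascades in Weak Signatures: A Square-Root Law for Covert Epidemics

Claude

*Autonomous unpublished manuscript*

**Abstract**—Each node of a network raises flags as a unit-rate Poisson process, and raises one extra flag when it is infected. Earlier work detects ordinary epidemics in this model from the way the network correlates the extra flags, and leaves adversarial malware open. We study an attacker who knows the graph and chooses which edges to use and when. On every finite connected graph with $n$ nodes besides the source, and for all large $N\le n$, we determine the time needed to infect $N$ nodes covertly, up to a factor $O(\log^5 n)$. For horizons $t\gg r\log^4 n$, where $r$ is the largest distance from the source, the answer is asymptotically exact. An epidemic of any size $N\le n$ of order $\sqrt{nt}$ can then be made indistinguishable from a uniform rise in the noise level. Counting all flags and ignoring the graph is therefore asymptotically minimax optimal. On grids of dimension at least two, we determine the covert infection time up to a constant factor.

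**Index Terms**—Epidemic detection, covertness, minimax hypothesis testing

## 1 Introduction

Stealthy malware may leave a single trace on each machine it enters, among many identical traces left by benign software. Meirom, Caramanis, Mannor, Orda and Shakkottai [1] showed that it can still be caught. An SI epidemic reaches nodes at roughly predictable times, so the defender can count flags in windows fitted to the graph. On grids this finds the epidemic after polylogarithmically many infections. In their experiments it far outperforms GlobalCounter, the baseline that thresholds the total number of flags. They close by raising the question of adversarially adapted malware.

We ask how much of the network's signature remains when the malware is designed to remove it. Some structure is unavoidable, because each node must be infected after one of its neighbors. The extra flags always form a tree that grows in time, and the tree has to cross every bottleneck on its way.

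Our main result measures what this constraint is worth to the defender on an arbitrary finite connected graph. The attacker knows the graph, and may time or withhold each transmission freely. For large $N$, the least time in which it can infect $N$ nodes covertly is

$$\min_{N\le m\le n}\Big\{D(m)+\frac{N^2}{\theta^2m}\Big\},$$

up to a factor $O(\log^5 n)$. Here $\theta$ depends only on the required level of covertness. The *travel time* $D(m)$ is the mean time that the noise itself, read as if it were an epidemic, takes to reach $m$ nodes. The second term is the time needed to dilute $N$ flags in the noise of $m$ nodes.

The logarithmic loss affects only the travel time. When dilution dominates, the constant is exact and the topology drops out. The attacker can then imitate a uniform increase in the flag rate, and GlobalCounter is asymptotically minimax, even among detectors that know the graph and the source. In particular, every network of radius $o(n/\log^4 n)$ can be infected completely and covertly in time $(1+o(1))n/\theta^2$, and no faster. This covers planar grids, binary trees and cliques alike.

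## 2 Prior and Related Work

The flag model is that of [1]. Other work infers an epidemic from a noisy snapshot [2], or from signals whose law changes permanently upon infection [3]. The main results of these papers concern prescribed spreading dynamics.

Stealthy worms were described in [4], and [5] treats the tradeoff between spread and visibility as a control problem. Adaptive diffusion [6] designs a spread that conceals its source. Our attacker must conceal that there is a spread at all, against every statistical test.

The square-root law of covert communication is due to Bash, Goeckel and Towsley [7]. The closest version to ours is that of Soltani et al. [8]: order $\sqrt t$ packets, and no more, can be inserted covertly into a Poisson stream of duration $t$. Sequential detection of a covert adversary is studied in [9]. The construction in [8] inserts an independent Poisson process. An epidemic cannot do this, since its flags must follow edges.

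Arias-Castro, Candès, Helgason and Zeitouni [10] studied minimax detection of a single path in lattices and trees; see also [11]. Their lattice lower bound combines a second moment calculation with the unpredictable paths of Benjamini, Pemantle and Peres [12] and Häggström and Mossel [13]. We use that method for each piece of our epidemic, and Lemma 13 is a continuous form of the construction in [13].

Two other ideas have precedents. Our branching rule is a fractal percolation, a standard tool for intersection problems [14]. Our use of passage times to control overlaps is related to the resistance bound of Lyons, Pemantle and Peres [15]. Our contribution is a construction that works on every graph and attains the exact constant when dilution dominates, together with a matching detector.

## 3 The Basic Model and Problem

Let $G$ be a finite connected graph with a source $o$. Let $V$ be the set of its other nodes, $n=|V|$, and let $r$ be the largest distance from $o$. We scale time so that the normal flag rate is one; for rate $\mu$, replace $t$ by $\mu t$. Logarithms are natural, and $\Phi$ is the standard normal distribution function.

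**Definition 1.** Under *normal behavior*, the nodes $v\in V$ raise flags according to independent unit-rate Poisson processes $\Pi_v$.

**Definition 2.** A *strategy* is a family of infection times $T_v\in(0,\infty]$, $v\in V$, with $T_o=0$, such that every $v\in V$ with $T_v<\infty$ has a neighbor $u$ with $T_u<T_v$. The $T_v$ are stopping times of a filtration in which $(\Pi_v)$ is Poisson. The observed flags of $v$ are $F_v=\Pi_v+\delta_{T_v}$. The strategy is *blind* if $(T_v)$ is independent of $(\Pi_v)$. It is an *$(N,t)$-strategy* if almost surely at least $N$ nodes of $V$ are infected by time $t$.

Thus the attacker may randomize and may read all past flags, but cannot foresee or delete flags. All the strategies we construct are blind. Their schedules can be drawn at the source and carried along by the malware.

*The Testing Problem.* As in the testing sub-problem of [1], the defender knows the candidate source and start time. The source's later flags are normal under both hypotheses, and we omit them. Let $P_0$ and $P_1$ be the laws of the flags in $(0,t]$ under normal behavior and under a given strategy. The strategy is *$\varepsilon$-covert* if $\mathrm{TV}(P_0,P_1)\le\varepsilon$. Equivalently, the false positive and false negative probabilities of every test satisfy $e_I+e_{II}\ge1-\varepsilon$. For $0<\varepsilon<1$, define

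$$\tau_\varepsilon(N)=\inf\{t:\text{an $\varepsilon$-covert $(N,t)$-strategy exists}\},\qquad \theta=2\Phi^{-1}\Big(\frac{1+\varepsilon}2\Big).$$

**Definition 3.** The *cone* of a flag sequence is built chronologically. The source is *active* from time $0$. A node $v\in V$ is *exposed* at the first time $\sigma_v$ at which it has an active neighbor, and it becomes active at its first flag strictly after $\sigma_v$. Let $\sigma_{(m)}$ be the $m$th smallest exposure time. The *travel time* $D(m)$ is the mean of $\sigma_{(m)}$ under normal behavior. We set $\sigma_{(n+1)}=D(n+1)=\infty$.

Under normal behavior each exposed inactive node activates at rate one. The cone is then first passage percolation with independent $\mathrm{Exp}(1)$ node delays $\omega_v$. That is, $\sigma_v$ is the least total delay of the interior nodes of a path from $o$ to $v$.

**Lemma 4.** *Under normal behavior, $\mathbb P(\sigma_{(m)}\le t)\le t/D(m)$. If $r(m)$ is the least radius of a ball about $o$ containing $m$ nodes of $V$, and $\Delta$ is the maximum degree, then*

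$$\frac{r(m)-1}{4e\Delta}\le D(m)\le 2r(m)+2\log m .$$

Proofs not given in place are in Section 8.

## 4 Algorithm and Meta-Theorem

*Intuition: Detecting without a Spreading Model.* Whatever the attacker does, the infection flag of $v$ falls after $\sigma_v$. The cone therefore supplies windows that catch every infection flag. If the cone grows unusually fast, that is already evidence of an epidemic. If it exposes only $m$ nodes by time $t$, the windows contain noise of standard deviation at most $\sqrt{mt}$.

> **Algorithm 1. ConeCounter**
>
> **Input:** flags in $(0,t]$; integers $m,N$; a number $\Lambda\ge mt$.
>
> 1. Build the cone up to time $t$.
> 2. **If** more than $m$ nodes are exposed, **return** EPIDEMIC.
> 3. Let $X=\sum_vF_v((\sigma_v,t])$ and $A=\sum_v(t-\sigma_v)^+$.
> 4. Draw $Y\sim\mathrm{Poi}(\Lambda-A)$.
> 5. **If** $X+Y>\Lambda+N/2$, **return** EPIDEMIC; **else return** NORMAL.

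**Proposition 5.** *Against every $(N,t)$-strategy, ConeCounter satisfies*

$$e_I+e_{II}\le \frac{t}{D(m+1)}+\mathbb P\big(|\mathrm{Poi}(\Lambda)-\Lambda|\ge N/2\big).$$

*If $m<N$, the test consisting of steps 1 and 2 alone has $e_I+e_{II}\le t/D(m+1)$.*

*Intuition: Removing the Signature.* A random schedule is hard to detect when two independent copies of it rarely infect the same node at nearly the same time. The attacker cuts a tree of $G$ into cells and halves them repeatedly, entering each half with probability $2^{-1/2}$. The number of cells entered grows by a factor $\sqrt2$ per level, while the mean number entered by *both* copies stays constant. The paths between cells are crossed at unpredictable speeds. All of this takes a vanishing fraction of the horizon. The smallest cells are then infected in short bursts at uniformly random times.

In graphs with high degrees, the attacker also gains by randomizing the tree. We account for this with node weights, where a small weight marks a node whose role is hard to predict.

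**Key Conditions.** We are given a random subtree of $G$ rooted at $o$, with node set $U\cup\{o\}$ and $|U|=m$, together with random weights $g_v\in[m^{-3},2]$, $v\in U$. Write $g(S)=\sum_{v\in S}g_v$ and $g^S=\prod_{v\in S}g_v$.

(A) The interior nodes of every tree path from $o$ have total weight at most a deterministic number $H$.

(B) For every $S\subseteq V$, $\ \mathbb E[\mathbf 1\{S\subseteq U\}/g^S]\le2$.

**Theorem 6 (Meta-theorem).** *Consider any sequence of instances satisfying (A) and (B), with*

$$N\le m,\qquad N\to\infty,\qquad N^2=O(mt),\qquad H\log^4m=o(t).$$

*Let $Q$ be the law obtained by drawing $U$ and then raising Poisson flags at rate $1+N/(mt)$ on $U$ and at rate $1$ elsewhere. There are blind $(N,t)$-strategies with $\mathrm{TV}(P_1,Q)\to0$. For these strategies,*

$$\mathrm{TV}(P_1,P_0)\le2\Phi\Big(\frac N{2\sqrt{mt}}\Big)-1+o(1).\tag{1}$$

On any graph, a privately simulated cone gives a tree that meets the key conditions. This yields our main result.

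**Theorem 7 (Square-root law).** *For all $\varepsilon,\delta\in(0,1)$ there are $c,C,N_0>0$ such that, for every finite connected graph, every source and every $N_0\le N\le n$,*

$$\min_{N\le m\le n}\max\Big\{cD(m),\frac{(1-\delta)N^2}{\theta^2m}\Big\}\ \le\ \tau_\varepsilon(N)\ \le\ \min_{N\le m\le n}\Big\{CD(m)\log^5m+\frac{(1+\delta)N^2}{\theta^2m}\Big\}.$$

A breadth-first spanning tree with unit weights also meets the conditions, with $m=n$ and $H=r$. This gives the next two statements.

**Theorem 8 (GlobalCounter is minimax).** *Consider any sequence of connected graphs with $n\to\infty$, $r\log^4n=o(t)$, $N\le n$ and $N/\sqrt{nt}\to\zeta\in(0,\infty)$.*

1. *Some blind $(N,t)$-strategy produces flags within $o(1)$, in total variation, of independent Poisson processes of rate $1+N/(nt)$ at all nodes of $V$.*
2. *The infimum over tests of the supremum over $(N,t)$-strategies of $e_I+e_{II}$ tends to $2\Phi(-\zeta/2)$. GlobalCounter with threshold $nt+N/2$ attains this limit.*

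**Corollary 9.** *Fix $\varepsilon$. If $n\to\infty$, $N\le n$ and $r\log^4n=o(N^2/n)$, then $\tau_\varepsilon(N)=(1+o(1))N^2/(\theta^2n)$. In particular, $\tau_\varepsilon(n)=(1+o(1))n/\theta^2$ whenever $r=o(n/\log^4n)$.*

Our strategies are blind and infect no node after time $t$. Observing the network for longer therefore does not help the defender.

## 5 Grids

On a $d$-dimensional grid, Lemma 4 gives $D(m)=\Theta(m^{1/d})$ for large $m$. For $d\ge2$ the attacker can randomize its routes as well as its speed, and this removes the logarithms from Theorem 7.

**Theorem 10.** *Fix $d\ge2$ and $\varepsilon\in(0,1)$. Let $G$ be the grid $\{-L_0,\dots,L_0\}^d$ with its source at the origin. For all sufficiently large $N\le n$,*

$$\tau_\varepsilon(N)=\Theta\big(N^{2/(d+1)}+N^2/n\big),$$

*with constants depending only on $d$ and $\varepsilon$.*

Until the boundary matters, a covert epidemic can thus infect order $t^{(d+1)/2}$ nodes in time $t$. This is the square root of the space-time volume of the cone. In the plane it is $t^{3/2}$, compared with $t^2$ for an SI epidemic.

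## 6 Erdős–Rényi Graphs

Fix a mean degree greater than one. With high probability, the giant component of the Erdős–Rényi graph has linear size and logarithmic diameter [17]. Corollary 9 then gives the following.

**Corollary 11.** *Let $G$ be this giant component, with $n+1$ nodes. If $N\le n$ and $N/(\sqrt n\log^{5/2}n)\to\infty$, then with high probability $\tau_\varepsilon(N)=(1+o(1))N^2/(\theta^2n)$ for every source.*

In particular, more than $\sqrt n$ nodes can be infected covertly in polylogarithmic time. Expansion helps the defender in [1]. Here it helps the attacker, who gains quick access to a large amount of noise.

## 7 Hub Networks

High degrees can make the travel time much smaller than the radius. Take $k$ layers of $b$ nodes, join consecutive layers completely, and join $o$ to the first layer. Then $r=k$, but $D(n)=(k-1)/b$. This is why Theorem 7 is stated in terms of the cone.

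The extended star of [1] has $\sqrt n$ spokes, each of length $\sqrt n$.

**Corollary 12.** *On the extended star with its source at the hub, for large $n$ and $n^{1/4}\le N\le n^{3/4}$,*

$$c'Nn^{-1/4}\le\tau_\varepsilon(N)\le C'Nn^{-1/4}\log^6n,$$

*where $c',C'>0$ depend only on $\varepsilon$.*

*Proof.* Initially $\sqrt n$ nodes are exposed, and further nodes are exposed one at a time at rate at most $\sqrt n$. Hence $D(m)\ge m/(2\sqrt n)$ for $m\ge2\sqrt n$. For smaller $m$ we have $N^2/m\ge Nn^{-1/4}/2$. In both cases $\max\{D(m),N^2/m\}\ge Nn^{-1/4}/2$, and Theorem 7 gives the lower bound. For the upper bound, take $m=\lceil Nn^{1/4}\rceil$ and use Lemma 4. ∎

## 8 Proof Details

### 8.1 The Cone and ConeCounter

*Proof of Lemma 4.* The first claim is the usual submultiplicativity of passage times (see [16]). Let $p=\mathbb P(\sigma_{(m)}\le t)$. Start a fresh cone from $o$ at each time $0,t,2t,\dots$, and run it for time $t$. These runs are independent, and a node exposed in any of them is by then exposed in the original cone. Hence $\mathbb P(\sigma_{(m)}>jt)\le(1-p)^j$, and $D(m)\le t/p$.

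A node within distance $r(m)$ of $o$ has $\mathbb Ee^{\sigma_v/2}\le2^{r(m)}$. Summing over $m$ such nodes and using Jensen's inequality gives $D(m)\le2\log(m2^{r(m)})$.

For the lower bound, let $k=r(m)-1\ge1$. Exposing $m$ nodes by time $x$ requires a self-avoiding path from $o$ whose next $k$ nodes have total delay at most $x$. This has probability at most $\Delta^kx^k/k!$, which is at most $1/2$ for $x=k/(2e\Delta)$. ∎

*Proof of Proposition 5.* By induction on the infection order, every infected $v$ has $\sigma_v<T_v$ and is active by time $T_v$. So at least $N$ nodes are exposed by time $t$. With Lemma 4, this proves the claim for $m<N$.

In general, let $X'$ be the number of *normal* flags in the windows $(\sigma_v,\,t\wedge\sigma_{(m+1)}]$, and let $A'\le mt$ be the total length of these windows. Their indicators are predictable under either hypothesis. For $z\in(0,1]$, the exponential martingale of the Poisson processes is bounded and gives

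$$\mathbb E\big[z^{X'}e^{(1-z)A'}\big]=1.$$

If $Y'$ is conditionally $\mathrm{Poi}(\Lambda-A')$, it follows that $\mathbb Ez^{X'+Y'}=e^{-(1-z)\Lambda}$. Thus $X'+Y'\sim\mathrm{Poi}(\Lambda)$ under either hypothesis.

When step 2 raises no alarm, $A=A'$ and we may take $Y=Y'$. In that case $X=X'$ under normal behavior, and $X\ge X'+N$ under the strategy. Lemma 4 bounds the probability of a false alarm in step 2, and the claim follows. ∎

### 8.2 Unpredictable Clocks

Let $(\lambda_j)_{j\in\mathbb Z}$ be nonnegative, summable and not all zero. Let $\xi_{j,i}$ be independent and uniform on $[0,1]$. The *clock* with amplitudes $\lambda_j$ is

$$\mathcal X(y)=\int_0^y\sum_j\lambda_j\,\xi_{j,\lfloor x/2^j\rfloor}\,dx .$$

It is almost surely strictly increasing, and $\mathcal X(y)\le y\sum_j\lambda_j$.

**Lemma 13.** *Suppose $2^{j+1}\le y'-y<2^{j+2}$ and $\lambda_j>0$. Given $\mathcal X$ on $[0,y]$, the variable $\mathcal X(y')$ has a density bounded by $4/(\lambda_j(y'-y))$.*

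*Proof.* The interval $[y,y']$ contains some $[i2^j,(i+1)2^j)$. Condition on all variables except $\xi_{j,i}$. This fixes $\mathcal X$ on $[0,y]$, and leaves $\mathcal X(y')$ uniform on an interval of length $\lambda_j2^j$. ∎

Write $\mathbb E_0$ for expectation under $P_0$, and $\mathbb E_v$ for integration over the flags of $v$ alone. Every $f\in L^2(P_0)$ has the orthogonal decomposition [18]

$$f=\sum_{R\subseteq V}f_R,\qquad f_R=\prod_{v\in R}(1-\mathbb E_v)\prod_{v\notin R}\mathbb E_v\,f .$$

For functions of the flags in a set $U$ carrying fixed weights $g$, define

$$\langle f,f'\rangle_g=\sum_{R\subseteq U}g^R\,\mathbb E_0[f_Rf'_R].$$

For unit weights this is the usual inner product. It factors over disjoint node sets: if $f_i$ and $f_i'$ depend only on $S_i$, and the $S_i$ are disjoint, then $\langle\prod f_i,\prod f_i'\rangle_g=\prod\langle f_i,f_i'\rangle_g$.

Suppose each node of a set $S$ receives one extra flag, independently of the noise. Let the times of these flags have a bounded joint density $p$ on $(0,t]^S$, with marginals $p_R$. By the Mecke formula [19], the likelihood ratio is $\mathcal L^S=\int p\,d\bigotimes_{v\in S}F_v$. Its component at $R\subseteq S$ is $\int p_R\,d\bigotimes_{v\in R}(F_v-\mathrm{Leb})$. The Poisson isometry in each coordinate gives

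$$\mathbb E_0\big[(\mathcal L^S_R)^2\big]=\|p_R\|_2^2\le\|p_R\|_\infty.\tag{2}$$

We call $\operatorname{cost}(S)=\|\mathcal L^S\|_g^2-1$ the *cost* of $S$.

**Lemma 14.** *Let $m\ge2$. Let $S$ be an ordered set of at most $m$ nodes, with weights in $[m^{-3},2]$ and total weight $W$. Fix $0<\eta\le1/2$ and a time interval of length $w$. Put $\rho=0$ if $|S|\le1$, and $\rho=C_0W\log^2m/(\eta w)$ otherwise, where $C_0$ is an absolute constant. If $\rho<1$, the nodes of $S$ can be given strictly increasing random times in the interval so that*

$$\operatorname{cost}(S)\le\frac{W}{(1-\eta)(1-\rho)\,w}.$$

*Proof.* The empty set has cost zero. Otherwise, number the nodes in order and put $y_i=g_1+\dots+g_i$. Let $\nu=O(\log m)$ be the number of integers $j$ with $m^{-3}/4<2^j\le m$. Take $\lambda_j=\eta w/(\nu W)$ for these $j$, and $\lambda_j=0$ for the others. Then $\mathcal X(W)\le\eta w$.

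Give node $i$ the time $\xi+\mathcal X(y_i)$, measured from the start of the interval, where $\xi$ is independent and uniform on $[0,(1-\eta)w]$. For $R=\{i_1<\dots<i_k\}$, Lemma 13 gives

$$\|p_R\|_\infty\le\frac1{(1-\eta)w}\prod_{l=2}^k\frac{4\nu W}{\eta w\,(y_{i_l}-y_{i_{l-1}})}.$$

Comparison with an integral shows that, for each $i$,

$$\sum_{i'>i}\frac{g_{i'}}{y_{i'}-y_i}\le1+\log(2m^4).$$

Multiply the density bound by $g^R$, and sum over $i_k,i_{k-1},\dots,i_1$ in that order. By (2), the sets of size $k$ contribute at most $W\rho^{k-1}/((1-\eta)w)$ to the cost. Now sum over $k$. ∎

### 8.3 Meta-Theorem

Put $\ell=\log m$ and

$$\eta=\max\{(H\ell^4/t)^{1/5},\,1/\ell\},\qquad M=\lceil\ell^2/\eta^2\rceil,$$

$$\gamma=N^{-1/4}+\ell^{-1/2},\qquad q=\min\{1,(1+\gamma)N/m\}.$$

Then $\eta,\gamma\to0$, $H/t\le\eta^5/\ell^4$, $qm\ge N$ and $q^2m=O(t)$. Also $2\le M\le m$ far enough along the sequence.

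Let $K\ge0$ be the largest integer with $2^K\le\min\{q^{-2},2m/M\}$, so that $K\le2\ell$. Set

$$B=M2^K,\qquad s=\lceil m/B\rceil,\qquad \pi=q2^{K/2}\le1.$$

If $B<m$, maximality of $K$ gives $2^{K+1}>q^{-2}$, and also $s\le2m/B$. In all cases $B\le2m$. Hence

$$s=1\ \text{ or }\ s\le\frac{4q^2m}M,\qquad\qquad s2^K\le\frac{3m}M,\qquad\qquad \pi^2s\le\frac{3q^2m}M.\tag{3}$$

In Steps 1–5 we fix the tree and its weights. All estimates are uniform in them.

*Step 1: Cutting the tree.* Label $U$ by $1,\dots,m$ in depth-first preorder. Let $\mathrm{An}(x)$ be the set of strict ancestors of $x$ other than $o$, and put $\mathrm{An}(m+1)=\emptyset$. Ancestors precede descendants, and each subtree is an interval of labels. Therefore

$$u\in\mathrm{An}(x),\quad u<a\le x\quad\Longrightarrow\quad u\in\mathrm{An}(a).\tag{4}$$

Split the labels into $B$ consecutive, possibly empty, intervals of size at most $s$, called *blocks*. Group the blocks dyadically into *cells*. There are $M$ cells at level $0$, each cell at a level $k<K$ has two children, and the cells at level $K$ are the blocks. For a cell $J=[a,b)$, put $\mathrm{An}(J)=\mathrm{An}(a)\cup\mathrm{An}(b)$. We define three kinds of *segment*.

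- The *trunk* is the union of $\mathrm{An}(J)$ over the cells at level $0$. By (A), its weight is at most $(M+1)H$.
- The *relay* of a cell $J$ with children $[a,x)$ and $[x,b)$ is $S_J=\mathrm{An}(x)\setminus\mathrm{An}(J)$. Its weight is at most $H$.
- The *payload* of a block $J$ is $S_J=J\setminus\mathrm{An}(J)$. Its weight is at most $g(J)\le2s$.

The segments are pairwise disjoint. Indeed, (4) gives $S_J\subseteq J\setminus\mathrm{An}(J)$ for every cell, which settles the case of two cells neither of which descends from the other. Now let $u\in J=[a,b)$ lie in the trunk, or in the relay of a cell above $J$. Then $u\in\mathrm{An}(x)$ for some endpoint $x$ of a cell at the level of $J$. Since $x>u$, we have $x\ge b$. By (4), $u\in\mathrm{An}(b)$, so $u\notin S_J$.

The segments also respect the tree order. By induction on the level, $\mathrm{An}(J)$ is covered by the trunk and the relays of the cells above $J$. The parent of any node of $S_J$ lies in $\{o\}\cup\mathrm{An}(J)\cup S_J$. For a relay this holds because $\mathrm{An}(x)\cup\{o\}$ is closed under taking parents, and for a payload it follows from (4). The trunk together with $o$ is also closed under taking parents.

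*Step 2: The schedule.* All cells at level $0$ are *alive*. Each child of an alive cell is alive independently with probability $2^{-1/2}$. Each alive block *fires* independently with probability $\pi$. Every block therefore fires with probability $q$.

The attacker *uses* the trunk, the relays of alive cells, and the payloads of fired blocks. Each used segment is infected in label order, with independent times from Lemma 14, in the following intervals:

- the trunk in $(0,\eta t)$;
- the relays at level $k$ in the $(k+1)$st of $K$ equal parts of $(\eta t,2\eta t)$;
- the payloads in $(2\eta t,t)$.

By Step 1 this is a valid blind strategy, and every node of a fired block is infected. Lemma 14 gives the following bounds.

| Segment | $\rho$ | Cost |
|---|---|---|
| Trunk | $O(MH\ell^2/(\eta^2t))=O(\eta)$ | $O(MH/(\eta t))=O(\eta^2)$ |
| Relay | $O(H\ell^3/(\eta^2t))=O(\eta)$ | $O(H\ell/(\eta t))=O(\eta^2/(M\ell))$ |
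| Payload of $J$ | $O(\ell^2/(\eta M))=O(\eta)$ | at most $(1+O(\eta))\,g(J)/t$ |

The last row uses (3): either $s=1$ and $\rho=0$, or the weight is $O(t/M)$.

*Step 3: The number of infections.* Let $Z$ be the total size of the fired blocks, so $\mathbb EZ=qm$. If $q=1$, then $K=0$, $\pi=1$ and $Z=m\ge N$.

Suppose $q<1$. Blocks in different level-$0$ cells fire independently. Two distinct blocks whose deepest common cell is at level $k$ both fire with probability $q^22^{k/2}$. By (3), that cell has at most $3m2^{-k}/M$ nodes. Hence

$$\frac{\operatorname{Var}Z}{(qm)^2}\le\frac s{qm}+\frac3M\sum_{k\ge0}2^{-k/2}\le\frac1N+\frac{15}M=o(\gamma^2).$$

Since $\mathbb EZ=(1+\gamma)N$, Chebyshev's inequality gives $\mathbb P(Z<N)\to0$.

*Step 4: The second moment.* Let $\mathcal L$ be the likelihood ratio of this strategy, and put $\kappa=q^2g(U)/t=O(1)$. We claim that

$$\|\mathcal L\|_g^2\le e^{\kappa+o(1)}.\tag{5}$$

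The function $\mathcal L$ is the average of $\prod_{S\text{ used}}\mathcal L^S$ over the pattern of alive cells and fired blocks. The segments are disjoint, and $\langle\mathcal L^S,1\rangle_g=1$. So, for two independent patterns,

$$\|\mathcal L\|_g^2=\mathbb E\prod_{S\text{ used in both}}(1+\operatorname{cost}(S)).$$

Let $e^{z_J}$ be the mean of this product restricted to the segments of $J$ and its descendants, given that $J$ is alive in both patterns. Then $z_J\ge0$. For a block, the table and (3) give

$$z_J\le\pi^2\operatorname{cost}(S_J)\le(1+O(\eta))\,\pi^2g(J)/t\le z_*,\tag{6}$$

where $z_*=C_1/M$ for a constant $C_1\ge1$.

Let $\bar c=O(\eta^2/(M\ell))$ bound the relay costs. If $J$ is alive in both patterns, each child is alive in both with probability $1/2$, independently. Since $\log\frac{1+e^z}2\le\frac z2+\frac{z^2}8$, a cell with children $J',J''$ satisfies

$$z_J\le\bar c+\frac{z_{J'}+z_{J''}}2+\frac{z_{J'}^2+z_{J''}^2}8.$$

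We have $K(\bar c+z_*^2)=O(\eta^2/M)$, which is eventually at most $z_*$. Induction from the blocks upward now shows that a cell $J$ at level $k$ satisfies

$$z_J\le2^{-(K-k)}\sum_{\text{blocks }I\text{ under }J}z_I+(K-k)(\bar c+z_*^2)\le2z_*.$$

Sum over the $M$ cells at level $0$ and add the cost of the trunk. By (6) and the identity $2^{-K}\pi^2=q^2$,

$$\log\|\mathcal L\|_g^2\le(1+O(\eta))\kappa+O(\eta^2).$$

This proves (5).

*Step 5: Comparison with uniform noise.* Put $\beta=q/t$. Then $\beta=O(1/N)$ and $\beta^2t=O(1/m)$. Raising the flag rate on $U$ to $1+\beta$ has likelihood ratio

$$\mathcal L'=\prod_{v\in U}\psi_v,\qquad\psi_v=(1+\beta)^{F_v((0,t])}e^{-\beta t}.$$

Its components are $\mathcal L'_R=\prod_{v\in R}(\psi_v-1)$. Since $\mathbb E_0\psi_v^2=e^{\beta^2t}$,

$$\|\mathcal L'\|_g^2=\prod_{v\in U}\big(1+g_v(e^{\beta^2t}-1)\big)\le e^{\kappa+o(1)}.\tag{7}$$

Let $\mathcal I\subseteq U$ be the infected set. Given the schedule, the $\psi_v$ are independent, with mean $1+\beta$ on $\mathcal I$ and mean $1$ elsewhere. Hence

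$$\mathbb E_0[\mathcal L_R\mathcal L'_R]=\mathbb E_0[\mathcal L\,\mathcal L'_R]=\beta^{|R|}\,\mathbb P(R\subseteq\mathcal I).$$

Each node of $U$ is infected with probability at least $q$. Jensen's inequality therefore gives

$$\langle\mathcal L,\mathcal L'\rangle_g=\mathbb E\prod_{v\in\mathcal I}(1+\beta g_v)\ge\exp\Big(q\sum_{v\in U}\log(1+\beta g_v)\Big)\ge e^{(1-\beta)\kappa}.\tag{8}$$

As $\kappa$ is bounded, (5), (7) and (8) imply $\|\mathcal L-\mathcal L'\|_g^2=o(1)$.

*Step 6: Averaging over the tree.* Let $\mathbb E$ now average over the tree and weights, and put $f=\mathcal L-\mathcal L'$. We have $f_R=0$ unless $R\subseteq U$. For each flag configuration, Cauchy–Schwarz and (B) give

$$(\mathbb Ef_R)^2\le2\,\mathbb E\big[\mathbf 1\{R\subseteq U\}\,g^Rf_R^2\big].$$

Apply $\mathbb E_0$ and sum over $R$. This yields

$$\mathbb E_0\big[(\mathbb E\mathcal L-\mathbb E\mathcal L')^2\big]\le2\,\mathbb E\|f\|_g^2=o(1).$$

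So the flags are within $o(1)$, in total variation, of the law $Q'$ that has rate $1+\beta$ on the random set $U$.

The rates on $U$ under $Q'$ and $Q$ differ by at most $\gamma N/(mt)$. Given $U$, the chi-square divergence between these laws is at most $\exp(\gamma^2N^2/(mt))-1=o(1)$. Hence $\mathrm{TV}(Q',Q)\to0$.

On the event $Z<N$, which the attacker knows in advance, replace the schedule by any schedule that infects $N$ nodes by time $t$. By Step 3 this changes the law by $o(1)$. We obtain a blind $(N,t)$-strategy with $\mathrm{TV}(P_1,Q)\to0$.

Finally, given $U$, the total count on $U$ is sufficient for testing $Q$ against $P_0$. By convexity,

$$\mathrm{TV}(Q,P_0)\le\mathrm{TV}\big(\mathrm{Poi}(mt+N),\mathrm{Poi}(mt)\big).$$

The likelihood ratio of these two Poisson laws is increasing, and crosses one at $N/\log(1+N/(mt))=mt+N/2+O(1)$. Since $mt\to\infty$, the central limit theorem gives (1). ∎

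### 8.4 The Square-Root Law and GlobalCounter

*Proof of Theorem 7, lower bound.* Since $2\Phi(-\theta/2)=1-\varepsilon$, we can choose $c>0$ with

$$c+2\Phi\Big(-\frac\theta{2\sqrt{1-\delta}}\Big)<1-\varepsilon.$$

Let $t>0$ be smaller than the claimed bound. Let $m\le n$ be the largest integer with $cD(m)\le t$, which exists because $D(1)=0$. Then $t/D(m+1)<c$.

If $m<N$, Proposition 5 gives a test with total error below $c$. If $m\ge N$, the choice of $t$ forces $mt<\Lambda:=(1-\delta)N^2/\theta^2$. By Proposition 5 and the central limit theorem, ConeCounter then has total error below $1-\varepsilon$ once $N\ge N_0(\varepsilon,\delta)$. In both cases no $(N,t)$-strategy is $\varepsilon$-covert. ∎

*Proof of Theorem 7, upper bound.* Fix $m$ with $\ell=\log m\ge2$. The attacker simulates the cone with private independent $\mathrm{Exp}(1)$ delays $\omega_v$, conditioned on $\sigma_{(m)}\le2D(m)$. By Markov's inequality this event has probability at least $1/2$.

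Let $U$ be the first $m$ exposed nodes, with ties broken in a fixed order. Join each to the node whose activation exposed it. That node is $o$ or was exposed strictly earlier, so this defines a tree on $U\cup\{o\}$. Put

$$g_v=\min\big\{2,\ 8\ell\max(\omega_v,m^{-3})\big\}.$$

The delays of the interior nodes on the tree path to $v\in U$ sum to $\sigma_v\le2D(m)$. Hence (A) holds with $H=8\ell(2D(m)+m^{-2})$.

Before conditioning, the $g_v$ are independent, and

$$\mathbb E\frac1{g_v}\le\frac12+\frac1{8\ell}\,\mathbb E\frac1{\max(\omega_v,m^{-3})}\le\frac12+\frac{2+3\ell}{8\ell}\le1.$$

Conditioning multiplies the mean of a nonnegative variable by at most two, so (B) holds.

Suppose no constants $C,N_0$ give the upper bound. Then there is a sequence of graphs and of values $N\le m\le n$, with $C\to\infty$ and $N\to\infty$, for which

$$\tau_\varepsilon(N)>t:=CD(m)\ell^5+\frac{(1+\delta)N^2}{\theta^2m}.$$

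Along this sequence $H\ell^4=o(t)$ and $N^2/(mt)\le\theta^2/(1+\delta)$. Theorem 6 gives $(N,t)$-strategies with

$$\mathrm{TV}(P_1,P_0)\le2\Phi\Big(\frac{\theta}{2\sqrt{1+\delta}}\Big)-1+o(1).$$

This is eventually less than $\varepsilon$, a contradiction. ∎

*Proof of Theorem 8 and Corollary 9.* Apply Theorem 6 to a breadth-first spanning tree with unit weights, so that $U=V$ and $H=r$. This proves part 1. By (1), every test has total error at least $2\Phi(-\zeta/2)-o(1)$ against the resulting strategy.

Conversely, the number of normal flags is $\mathrm{Poi}(nt)$, and every $(N,t)$-strategy adds at least $N$ flags. So GlobalCounter has total error at most $\mathbb P(|\mathrm{Poi}(nt)-nt|\ge N/2)$, which tends to $2\Phi(-\zeta/2)$.

For the corollary, fix $\delta\in(0,1)$. The upper bound is (1) with $t=(1+\delta)N^2/(\theta^2n)$. The lower bound follows from Theorem 7, since $m\le n$ there. Let $\delta\to0$. ∎

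### 8.5 Grids

*Proof of Theorem 10.* The lower bound follows from Theorem 7 and Lemma 4, because $\max\{m^{1/d},N^2/m\}\ge N^{2/(d+1)}$ and $m\le n$.

For the upper bound, put

$$L=\min\{\lceil N^{2/(d+1)}\rceil,\lfloor L_0/(2d)\rfloor\},\qquad m=\lfloor L^d/2\rfloor.$$

Then $L\to\infty$ as $N\to\infty$. If $N$ is large and $N>m$, the minimum is attained by its second term. In that case $N=\Theta(n)$ and Corollary 9 applies. So assume $N\le m$. It suffices to give an $\varepsilon$-covert strategy that takes time $O(L+N^2/m)$.

*Routes.* Let $\mathcal P$ be a maximal $(\log L)^{-5}$-separated set, in the $\ell_1$ norm, of probability vectors whose $d$ coordinates are all at least $1/(2d)$. Its size is polylogarithmic in $L$. For each $p\in\mathcal P$, run an independent walk $Z^p$ from the origin for $2dL$ steps, where a step equals the $j$th unit vector with probability $p_j$. These walks stay in $G$, and $|Z_i^p|_1=i$.

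Call the walks *good* if $|Z^p_i-ip|_1\le L^{2/3}$ for all $p$ and $i$. By Hoeffding's inequality this has probability $1-o(1)$. For large $L$, good walks have two properties.

- They are pairwise disjoint after step $i_0=\lfloor L^{3/4}\rfloor$. Two walks can meet only at a common index $i$, and there they are at distance at least $i(\log L)^{-5}-2L^{2/3}>0$.
- Every $z\in\{L+1,\dots,2L\}^d$ is within distance $O(L/\log^5L)$ of a walk. To see this, choose $p\in\mathcal P$ nearest to $z/|z|_1$ and take $i=|z|_1$.

We add flags in three consecutive periods.

*First period.* Infect the union of the first $i_0$ steps of all the walks, in order of distance from the origin, during an interval of length $L$. This set has at most $i_0|\mathcal P|\le L$ nodes. Apply Lemma 14 with unit weights, $\eta=1/2$, and $L$ in place of $m$. The cost is $o(1)$. So, given any realization of the walks, the flags of this period are within $o(1)$ of normal in total variation.

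*Second period.* Give each walk an independent clock $\mathcal X^p$ with $\lambda_j=a2^{-j/4}$ for $j\ge-1$, and $\lambda_j=0$ otherwise. The constant $a$ is chosen below. For $i>i_0$, flag $Z_i^p$ at time $\mathcal X^p(i)$ after the start of the period. Since $\sum_j\lambda_j\le8a$, a period of length $16daL$ suffices.

Consider one walk. Over a gap of $k\ge1$ steps, Lemma 13 bounds the conditional density of the clock by $4/(ak^{3/4})$. The conditional probability of any position is at most $C_dk^{-1/2}$, because the first coordinate has a binomial increment with parameter in $[1/(2d),1-1/(2d)]$.

Let $\mathcal L$ be the likelihood ratio for this walk's flags. Its component at a nonempty set $R$ vanishes unless the nodes of $R$ have distinct $\ell_1$ norms $i_0<i_1<\dots<i_k\le 2dL$. In that case, by (2), the squared norm of the component is at most $\mathbb P(R\subseteq\text{walk})^2$ times the supremum of the joint density of the clock at $i_1,\dots,i_k$. For fixed norms, the probabilities $\mathbb P(R\subseteq\text{walk})$ sum to one, so their squares sum to at most their maximum. Hence

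$$\mathbb E_0(\mathcal L-1)^2\le\sum_{k\ge1}\Big(\frac{4C_d}a\Big)^k\sum_{i_0<i_1<\dots<i_k}i_1^{-5/4}\prod_{l=2}^k(i_l-i_{l-1})^{-5/4}.$$

For $a=8C_d\sum_{k\ge1}k^{-5/4}$, the right side is $O(i_0^{-1/4})$.

Now add the walks' flags one walk at a time. Adding the same independent flag process to two laws cannot increase their total variation distance. So the flags of this period are within $O(|\mathcal P|\,i_0^{-1/8})=o(1)$ of normal.

*Third period.* If the walks are good, the first two periods form a valid schedule. Contract all nodes infected so far, of which there are at most $2dL|\mathcal P|+1$, into a single source. Since $d\ge2$, at least $m$ other nodes lie within distance $H=O(L/\log^5L)$ of it.

Apply Theorem 6 to a breadth-first tree on the nearest $m$ nodes, with unit weights and horizon $L+a'N^2/m$. Its hypotheses hold because $H\log^4m=o(L)$. Choose the constant $a'$ so that $2\Phi(1/(2\sqrt{a'}))-1<\varepsilon/2$. For large $N$, this period infects $N$ nodes and its flags are within $\varepsilon/2$ of normal. This is uniform over good walks, since Theorem 6 holds along every sequence. If the walks are not good, add no flags in this period.

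*Combining the periods.* Given the walks, the three periods are independent. Replacing the flags of the first and third periods by normal flags changes the joint law by at most $\varepsilon/2+o(1)$. The resulting law is within $o(1)$ of $P_0$, by the estimate for the second period.

When the walks are not good, the attacker instead follows any valid schedule that infects $N$ nodes within the total time. This changes the law by another $o(1)$. The result is a valid strategy that infects $N$ nodes in time $O(L+N^2/m)$ and is $\varepsilon$-covert for large $N$. ∎

## 9 Conclusion

Against malware that knows the network and controls its own schedule, the topology acts through the travel time $D(m)$, up to polylogarithmic factors. Once the horizon is much longer than $r\log^4n$, an epidemic of size $N\le n$ and of order $\sqrt{nt}$ can remove its network signature entirely, leaving only the total flag count. On such horizons, any advantage of graph-aware detection over counting must come from restrictions on the attacker, such as the SI dynamics of [1].

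We have not shown that the powers of the logarithm are optimal. On a path with the source at one end, for example, Theorem 7 places $\tau_\varepsilon(N)$ only between order $N$ and order $N\log^5N$. Unequal flag rates, and attackers who must discover the graph as they spread, remain open.
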